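# Topological limits of convex formulations for 2-norm $k$-hyperplane clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-norm formulations approximate 2-norm $k$-hyperplane clustering in $\mathbb R^n$ by a disjunction of convex problems. We ask how small such a disjunction can be. Following Smale, we count the *branches* of a method, that is, the pieces into which the space of instances must be cut for its output to be continuous on each. Given enough points, finding a zero-error fit whenever one exists takes between $\binom{n+k-1}{k}$ and $n\binom{n+k}{k}^2$ branches. Approximation is far more expensive. For $k\ge2$, $n\ge2k$ and enough points, *any* finite approximation factor requires at least $2^{\lfloor n/k\rfloor^{\lfloor k/2\rfloor}-1}$ branches. The same bound holds for the number of convex subproblems in any relaxation with a positive factor whose compact subproblems depend continuously on the data and decode continuously into hyperplanes. Conversely, $2^{(kn)^{O(kn)}}$ branches suffice for every number of points, with a factor that may depend on that number. For $n=2k$, the worst-case number of branches is therefore doubly exponential.

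## 1 Introduction

An instance of *$k$-Hyperplane Clustering* ($k$-HC$_2$) consists of $m$ points in $\mathbb R^n$. The task is to choose $k$ hyperplanes minimizing the total squared Euclidean distance from the points to their nearest hyperplanes. The problem goes back to Bradley & Mangasarian (2000), and an exact formulation is given by Amaldi & Coniglio (2013).

Coniglio (2026) relaxes the constraints $\|w_j\|_2\ge1$ on the normals using polyhedral norms. He obtains a relaxation within a factor $1/n$ of the optimum, and reports that $\infty$-norm constraints give a nonzero bound after a number of nodes linear in $n$ and $k$. Written out in full, this relaxation is a disjunction of $n^kk^m$ convex problems. We ask how far better norms, extra variables or entirely different subproblems could shrink it.

Known lower bounds for branch-and-bound concern a given relaxation (Dey et al., 2021; Gläser & Pfetsch, 2023), and those for mixed-integer convex formulations concern a given set to be represented (Lubin et al., 2022). To leave both free, we use the topological complexity of Smale (1987) and Vassiliev (1988), in the version where all continuous operations are allowed (Hertling, 1996). Continuous approximations of clusterings were studied for moving points by Durocher & Kirkpatrick (2008). We know of no earlier bound of this kind for $k$-HC$_2$.

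**Contributions.** We determine the number of branches needed for exact fits up to a polynomial (Theorem 1). For $n\ge 2k$, we prove a doubly exponential lower bound for every finite approximation factor (Theorem 2), and we transfer both lower bounds to convex formulations (Corollary 1). We then prove a doubly exponential upper bound that is independent of $m$ (Theorem 3). Our bounds count the cases needed to serve *all* instances. They do not count the nodes that an adaptive solver visits on a single instance.

## 2 Preliminaries

Throughout, $n,k\ge2$ and $[r]=\{1,\dots,r\}$. A *solution* $H$ is an unordered $k$-tuple of affine hyperplanes $\{x:w_j^\top x=\gamma_j\}$, and the set of solutions carries its natural topology. For an instance $a=(a_1,\dots,a_m)$, let

$$\operatorname{cost}(H,a)=\sum_{i=1}^m\min_{j\in[k]}\frac{(w_j^\top a_i-\gamma_j)^2}{\|w_j\|_2^2},\qquad \operatorname{OPT}(a)=\min_H\operatorname{cost}(H,a).$$

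Put $R(a)=1+\max_i\|a_i\|_2$. Some optimal solution has $\|w_j\|_2=1$ and $|\gamma_j|\le R(a)$ for all $j$, so OPT is continuous.

**Branches.** A map *has $N$ branches* if its domain can be partitioned into at most $N$ sets on each of which it is continuous. The sets are arbitrary. For example, a decision tree with $N$ leaves and continuous operations computes a map with $N$ branches.

For maps $\sigma$ from $m$-point instances to solutions, we define two quantities.

- $\tau_0(m,n,k)$ is the least number of branches of a map that returns a solution of cost $0$ whenever one exists.
- $\tau(m,n,k)$ is the least number of branches of a map with $\operatorname{cost}(\sigma(a),a)\le C\operatorname{OPT}(a)$ for all $a$, for some finite $C=C(m,n,k)$.

**Formulations.** A *convex formulation with $N$ leaves* specifies, for each $\nu\in[N]$:

- a compact convex set $C_\nu$ of any finite dimension;
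- a continuous objective $F_\nu(a,z)\ge0$ that is convex in $z\in C_\nu$;
- a solution $H_\nu(a,z)$ depending continuously on $(a,z)$.

We require it to be a relaxation: its *value* $\min_{\nu,z}F_\nu(a,z)$ is at most $\operatorname{OPT}(a)$. It is *sound at zero* if $F_\nu(a,z)=0$ implies $\operatorname{cost}(H_\nu(a,z),a)=0$. It *has factor* $\rho>0$ if $\rho\operatorname{cost}(H_\nu(a,z),a)\le F_\nu(a,z)$ always holds. Some decoding requirement is necessary, since otherwise $F=\operatorname{OPT}$ would be a one-leaf formulation.

Coniglio's $\infty$-norm relaxation is an example. A leaf fixes an assignment $j(i)$ of the points and indices $h_1,\dots,h_k\in[n]$. It minimizes $\sum_i(w_{j(i)}^\top a_i-R(a)g_{j(i)})^2$ over variables $w_{jh},g_j\in[-1,1]$ with $w_{jh_j}\ge1/\sqrt n$. This formulation has $n^kk^m$ leaves and factor $1/n$.

For a finite set $U$, let $\Delta$ be the simplex of probability vectors $p=(p_u)_{u\in U}$. A *family* is a continuous map $p\mapsto a(p)$ from $\Delta$ to instances. We use two lemmas, the first being a form of the Knaster–Kuratowski–Mazurkiewicz theorem. All proofs are in the appendix.

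**Lemma 1.** *Let $(O_u)_{u\in U}$ be an open cover of a space $X$ in which no point lies in more than $\omega$ sets. Suppose that $\sigma:\Delta\to X$ has $N$ branches and that $\sigma(p)\in O_u$ implies $p_u>0$. Then $N\ge|U|/\omega$.*

**Lemma 2.** *Suppose that a convex formulation with $N$ leaves has value less than $\theta$ throughout a family. Then one can choose $\nu(p)$ and $z(p)$ with $F_{\nu(p)}(a(p),z(p))<\theta$ so that $p\mapsto H_{\nu(p)}(a(p),z(p))$ has $N$ branches.*

## 3 Lower bounds on the number of branches

**Rationale.** We construct many competing solutions, together with data points each of which rules out only one of them. Sliding such a point to the origin switches it off. This gives a simplex of instances to which Lemma 1 applies.

**Novelty.** The argument makes no assumption on the strength or the size of the relaxations. Several ingredients are borrowed:

- For exact fits, we use the interpolation points of Chung & Yao (1977) and the vanishing polynomials of Vidal et al. (2005).
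- The general construction uses widely separated scales, as in the coreset lower bound of Har-Peled (2004).
- It splits prefixes as in the data structures of Bentley & Saxe (1980) and Fenwick (1994).

### 3.1 The case of exact fits

Let $K=\binom{n+k-1}{k}$. This is also the number of terms in the $\infty$-norm disjunction, up to renumbering the hyperplanes.

**Theorem 1.** *For every $m$, $\tau_0(m,n,k)\le n\binom{n+k}{k}^2$. For $m\ge kK+1$, $\tau_0(m,n,k)\ge K$.*

A slightly weaker bound survives a small additive error.

**Proposition 1.** *For $m\ge kK+1$, there are $\eta>0$ and a family with $\operatorname{OPT}=0$ on which every choice of solutions of cost at most $\eta^2$ needs at least $K/(kn)$ branches.*

### 3.2 The general case

Assume $n\ge2k$, and put $T^*=\lfloor n/k\rfloor^{\lfloor k/2\rfloor}-1$.

**Proposition 2.** *Let $T\in[T^*]$ and $m\ge3\cdot2^T+2k^2n$. There is $\eta>0$ such that, for every $\theta>0$, there is a family with $\operatorname{OPT}<\theta$ on which every choice of solutions of cost at most $\eta^2$ needs at least $2^T$ branches.*

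In this construction, the data force any good solution to spell out $T$ bits, one after another, in the coefficients of its normals. Each coefficient is reused at finer and finer scales, which lets $T$ be exponential in $k$.

**Theorem 2.** *For $n\ge 2k$, $T\in[T^*]$ and $m\ge3\cdot2^T+2k^2n$, we have $\tau(m,n,k)\ge2^T$. Moreover, for $4k^2n\le m\le2^{T^*}$,*

$$m/12\le\tau(m,n,k)\le mn+1,$$

*and the upper bound is attained by a map that returns optimal solutions.*

In this range of $m$, accepting an arbitrarily bad approximation saves at most a factor $O(n)$ over exact optimization. The gap to exact fitting is already exponential for $k=2$: exact fits need $O(n^5)$ branches, while a finite factor can need $2^{\lfloor n/2\rfloor-1}$.

### 3.3 Consequences for formulations

**Corollary 1.** *Consider a convex formulation for $m$ points.*

1. *If it is sound at zero and $m\ge kK+1$, it has at least $K/(kn)$ leaves.*
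2. *If it has any factor $\rho>0$, and $n\ge2k$ and $m\ge3\cdot2^{T^*}+2k^2n$, it has at least $2^{T^*}$ leaves.*

By the first part, no choice of norms or lifting yields a formulation that is sound at zero and has a number of leaves polynomial in $n$ and $k$. By the second, a formulation with a positive factor whose leaves come from fixing binary variables needs at least $\lfloor n/k\rfloor^{\lfloor k/2\rfloor}-1$ such variables for large $m$. For comparison, each polyhedral norm in Coniglio (2026) adds $kn$ binary variables to those used for the assignment.

## 4 An upper bound independent of the number of points

Theorem 2 leaves open whether $\tau$ keeps growing with $m$. We show that it does not.

**Theorem 3.** *For every $m$, $\tau(m,n,k)\le2^{(kn)^{13kn}}$.*

We choose the $D=kn$ free parameters of the hyperplanes one at a time. The main step is to show that the good values of a single parameter lie in boundedly many intervals. Put $B=2^{D^{11D}}$.

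**Lemma 3.** *For every $\mu$ there is $C>1$ with the following property. Let $d\in[D]$, let $f(v)=\sum_{i=1}^\mu\min_{j\in[k]}f_{ij}(v)^2$ with each $f_{ij}$ affine on $\mathbb R^d$, and let $g(x)=\inf\{f(v):v_1=x\}$. Then, for every $\lambda>0$, the set $\{g\le\lambda\}$ meets at most $B$ connected components of $\{g<C\lambda\}$.*

The proof uses convexity over a valued field (Chernikov & Mennen, 2021). One step adapts the pivoting and grouping by magnitude used for integer data by Edwards & Varadarajan (2005) and Tukan et al. (2022). Their bounds depend on the bit length of the data. We remove this dependence by showing that the number of relevant magnitudes is controlled by the same problem in one dimension less.

**Lemma 4.** *Let $Y$ be a metric space, let $\lambda>0$, and let $g:Y\times\mathbb R\to\mathbb R$ and $R:Y\to(0,\infty)$ be continuous. Suppose that $g(y,x)\ge x^2/R(y)^2$ and $\min_xg(y,x)\le\lambda$ for all $y$. Suppose also that every $g(y,\cdot)$ satisfies the conclusion of Lemma 3 with the same $C$. Then there is $\xi:Y\to\mathbb R$ with $B^2$ branches such that $g(y,\xi(y))\le C(\lambda+B)+B$.*

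## 5 Concluding remarks

Exact fits need singly exponentially many branches, and any approximation guarantee needs doubly exponentially many. For $n=2k$, our bounds read

$$2^{2^{\lfloor k/2\rfloor}-1}\le\max_m\tau(m,2k,k)\le2^{2^{O(k^2\log k)}}.$$

We do not determine the top exponent, and Theorem 2 does not cover $n<2k$. Theorem 3 is an existence result: its factor is not explicit and may depend on $m$, and it gives neither an efficient algorithm nor a convex formulation. The instances of Proposition 2 span an enormous range of scales, so the number of branches needed for well-conditioned data remains open.

## References

- E. Amaldi and S. Coniglio. A distance-based point-reassignment heuristic for the $k$-hyperplane clustering problem. *European J. Oper. Res.*, 2013.
- J. L. Bentley and J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- P. S. Bradley and O. L. Mangasarian. $k$-plane clustering. *J. Global Optim.*, 2000.
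- A. Chernikov and A. Mennen. Combinatorial properties of non-archimedean convex sets. arXiv:2109.04591, 2021.
- K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.*, 1977.
- S. Coniglio. Solving the 2-norm $k$-hyperplane clustering problem via multi-norm formulations. 2026.
- S. S. Dey, Y. Dubey and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- S. Durocher and D. Kirkpatrick. Bounded-velocity approximation of mobile Euclidean 2-centres. *Int. J. Comput. Geom. Appl.*, 2008.
- M. Edwards and K. Varadarajan. No coreset, no cry: II. *FSTTCS*, 2005.
- P. M. Fenwick. A new data structure for cumulative frequency tables. *Softw. Pract. Exper.*, 1994.
- M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.
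- S. Har-Peled. No coreset, no cry. *FSTTCS*, 2004.
- P. Hertling. Topological complexity with continuous operations. *J. Complexity*, 1996.
- M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Math. Oper. Res.*, 2022.
- S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
- M. Tukan, X. Wu, S. Zhou, V. Braverman and D. Feldman. New coresets for projective clustering and applications. arXiv:2203.04370, 2022.
- V. A. Vassiliev. Cohomology of braid groups and the complexity of algorithms. *Funct. Anal. Appl.*, 1988.
- R. Vidal, Y. Ma and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.*, 2005.

## A Proofs of the theoretical results

We use two standard facts.

**(F1)** A semialgebraic family of nonempty sets has a semialgebraic choice function, and a semialgebraic map on a set of dimension $e$ has $e+1$ branches. For the second claim, decompose the domain into cells on which the map is continuous. Its discontinuities lie in the frontiers of the cells, which have dimension less than $e$, and we recurse there (van den Dries, 1998).

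**(F2)** Every finite open cover of a compact polyhedron of dimension $e$ has an open shrinking in which no point lies in more than $e+1$ sets.

For $p\in\Delta$, put $r_u(p)=1-p_u/\max_{u'}p_{u'}$. These continuous functions take values in $[0,1]$. At every $p$ one of them vanishes, and $r_u(p)=1$ when $p_u=0$.

### Proof of Lemma 1

Let $A_1,\dots,A_N$ be the pieces, which we may assume nonempty. The set $W_{\nu u}=A_\nu\cap\sigma^{-1}(O_u)$ is open in $A_\nu$. It is therefore contained in the open set

$$V_{\nu u}=\{p\in\Delta:\ p_u>0,\ \operatorname{dist}(p,A_\nu)<\operatorname{dist}(p,A_\nu\setminus W_{\nu u})\},$$

where the distance to the empty set is infinite. If $p\in V_{\nu u}$ for all $u\in I$, then a point of $A_\nu$ that is almost nearest to $p$ lies in $W_{\nu u}$ for all $u\in I$. Hence $|I|\le\omega$.

The sets $V_u=\bigcup_\nu V_{\nu u}$ thus cover $\Delta$, and no point lies in more than $N\omega$ of them. A subordinate partition of unity is a continuous map $\Delta\to\Delta$ that sends every face into itself, so it is surjective by Brouwer's theorem. A preimage of the barycenter lies in every $V_u$. Hence $|U|\le N\omega$. ∎

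### Proof of Lemma 2

For $z\in C_\nu$, the set $\{p:F_\nu(a(p),z)<\theta\}$ is open. Let $V_\nu$ be the union of these sets over $z$. Take a locally finite partition of unity on $V_\nu$ subordinate to them, and average the corresponding points $z$. This gives a continuous $z_\nu:V_\nu\to C_\nu$, and $F_\nu(a(p),z_\nu(p))<\theta$ by convexity. The sets $V_\nu$ cover $\Delta$, so we use the first $\nu$ with $p\in V_\nu$. ∎

### Proof of Theorem 1

*I. Upper bound.* The polynomials of degree at most $k$ on $\mathbb R^n$ form a space of dimension $E=\binom{n+k}{k}$. Let $I(a)$ be the subspace of those vanishing at all data points. A solution has cost $0$ exactly when the product of its $k$ affine forms lies in $I(a)$.

Fix $r\in[E-1]$, and consider the instances with $\operatorname{OPT}=0$ for which $I(a)$ has codimension $r$. On them, $a\mapsto I(a)$ is a continuous map into a Grassmannian. Its image is semialgebraic and has dimension at most $rn$, because $r$ of the data points determine $I(a)$. By (F1), we can choose an exact fit as a function of $I(a)$ with $rn+1$ branches. Adding one branch for $\operatorname{OPT}>0$ gives $1+\sum_{r<E}(rn+1)\le nE^2$ branches.

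*II. The instances.* Take $n+k-1$ linear forms on $\mathbb R^n$, any $n$ of them independent. Every $n-1$ of them vanish on a line. Let $U$ contain one unit vector from each of these $K$ lines.

For $u\in U$, the product of the $k$ forms that do not vanish at $u$ vanishes on $U\setminus\{u\}$. These $K$ products are linearly independent, so they form a basis of the $K$-dimensional space of homogeneous polynomials of degree $k$. Consequently, no nonzero polynomial in this space vanishes on all of $U$. In particular:

$(*)$ For all nonzero $w_1,\dots,w_k$, some $u\in U$ has $w_j^\top u\ne0$ for every $j$.

For $r\in[0,1]^U$, let $a[r]$ consist of the points $ir_uu$, for $i\in[k]$ and $u\in U$, and $m-kK\ge1$ copies of the origin. Let $Z$ be the set of vectors $r$ with at least one zero coordinate. Then $\operatorname{OPT}(a[r])=0$ for $r\in Z$. If $r_u>0$, every exact fit has a hyperplane containing two of the points $0,r_uu,\dots,kr_uu$, and its normal is orthogonal to $u$.

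*III. Lower bound.* Let $\sigma$ return exact fits on $Z$, and fix a partition on whose pieces it is continuous. We construct $r^0=0,r^1,\dots,r^{K-1}\in Z$, where $r^i$ has $i$ positive coordinates and an open neighborhood $W_i$ in $Z$ that misses the pieces containing $r^0,\dots,r^{i-1}$.

Start with $W_0=Z$. Let $A$ be the piece containing $r^i$, and apply $(*)$ to the normals of $\sigma(r^i)$ to obtain $u$. Then $r^i_u=0$. By continuity on $A$, we may shrink $W_i$ so that no normal of $\sigma(r)$ is orthogonal to $u$ for $r\in W_i\cap A$. The set $W_{i+1}=W_i\cap\{r_u>0\}$ then misses $A$. If $i<K-1$, slightly increasing $r^i_u$ gives $r^{i+1}\in W_{i+1}$. The $K$ points lie in different pieces. ∎

### Proof of Proposition 1

Use the family $a(p)=a[r(p)]$ from the previous proof. Let $X$ be the space of unordered $k$-tuples of unit normals up to sign, a compact polyhedron of dimension $k(n-1)$. By $(*)$ and compactness, there is $\eta>0$ such that the open sets $\{\min_j|w_j^\top u|>2\eta\}$, $u\in U$, cover $X$. By (F2), they have a shrinking $(O_u)$ with $\omega\le kn$.

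Suppose that a solution for $a(p)$ has cost at most $\eta^2$ and that $p_u=0$. Two of the points $0,u,\dots,ku$ lie within $\eta$ of the same hyperplane, so $|w_j^\top u|\le2\eta$ for some $j$. The tuple of normals is therefore outside $O_u$, and Lemma 1 applies. ∎

### Proof of Proposition 2

Put $q=\lfloor n/k\rfloor$, $s=\lfloor k/2\rfloor$ and $\delta=1/(4T)$, and let $0<\varepsilon\le1/2$. Constants in $O(\cdot)$ depend only on $n,k,T$.

A *clause* is a tuple $\varphi=(\varphi_1,\dots,\varphi_k)$ of affine functions on $\mathbb R^{q-1}$. A vector $y=(y_1,\dots,y_k)$, with $y_j\in\mathbb R^{q-1}$, *satisfies* it with tolerance $\delta$ if $|\varphi_j(y_j)|\le\delta$ for some $j$. We rename the first $2s$ blocks of $y$ as $y_\ell^+$ and $y_\ell^-$, for $0\le\ell<s$. If $k$ is odd, the last function of every clause below is the constant $1$.

*I. Registers.* Write $t\in\{0,\dots,T\}$ in base $q$, with digits $t_0,\dots,t_{s-1}$, and put $t^{[\ell]}=q^\ell\lfloor t/q^\ell\rfloor$. The integer intervals $(t^{[\ell+1]},t^{[\ell]}]$, for $0\le\ell<s$, partition $[t]$. The $\ell$-th is nonempty exactly when $t_\ell\ne0$.

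For $t\ge1$, the *level* of $t$ is the least $\ell$ with $t_\ell\ne0$. Its *register* is $\operatorname{reg}(t)=(\ell,t_\ell)$, and $y^\pm_{\operatorname{reg}(t)}$ denotes coordinate $t_\ell$ of $y^\pm_\ell$. Any $t'<t$ with the same register satisfies $t'\le t-q^{\ell+1}<t^{[\ell+1]}$.

For a bit string $b$, let $b|t'$ be its prefix of length $t'$, and let $\operatorname{val}(b)$ be its binary value, the first bit being the most significant. For $b$ of length $t\ge1$, define

$$\alpha^+(b)=\varepsilon^{2^t+\operatorname{val}(b)},\qquad\alpha^-(b)=\varepsilon^{2^{t+1}-1-\operatorname{val}(b)},$$

$$Y_b^\pm(y)=\frac1{\alpha^\pm(b)}\Big(y^\pm_{\operatorname{reg}(t)}-\sum_{t'<t:\ \operatorname{reg}(t')=\operatorname{reg}(t)}\alpha^\pm(b|t')\Big).$$

For $u\in U=\{0,1\}^T$, define $y(u)$ by starting from $0$ and adding $\alpha^\pm(u|t)$ to $y^\pm_{\operatorname{reg}(t)}$ for every $t\in[T]$.

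Let $b$ have length $t$ of level $\ell$, and suppose that $u$ agrees with $b$ on the first $t^{[\ell+1]}$ bits. In $Y_b^\pm(y(u))$, the contributions of times before $t$ cancel, and those of times after $t$ have exponents at least $2^{t+1}$. Hence $Y_b^\pm(y(u))=\alpha^\pm(u|t)/\alpha^\pm(b)+O(\varepsilon)$. Comparing strings by their values, we obtain, at $y(u)$:

$$Y_b^\pm=1+O(\varepsilon)\ \text{ if }u|t=b,\qquad Y_b^+=O(\varepsilon)\ \text{ if }u|t>b,\qquad Y_b^-=O(\varepsilon)\ \text{ if }u|t<b.\tag{1}$$

*II. Clauses.* For $b$ of length $t\in\{0,\dots,T\}$, define the *guards*

$$G^\pm_{b,\ell}=\begin{cases}Y^\pm_{b|t^{[\ell]}}&\text{if }t_\ell\ne0,\\ 1&\text{otherwise.}\end{cases}$$

The guard $G^\pm_{b,\ell}$ is an affine function of $y^\pm_\ell$, so the guards of $b$ form a clause $G_b$. By (1), they behave as follows at $y(u)$.

- If $u|t=b$, every guard equals $1+O(\varepsilon)$.
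- Otherwise, the first bit where $u$ and $b$ differ lies in some interval $(t^{[\ell'+1]},t^{[\ell']}]$. Then $G^+_{b,\ell'}=O(\varepsilon)$ if $u|t>b$, and $G^-_{b,\ell'}=O(\varepsilon)$ if $u|t<b$.

Now let $t<T$, let $\ell$ be the level of $t+1$, and let $\beta\in\{0,1\}$ and $\bar\beta=1-\beta$. The *step clause* $S_{b,\beta}$ is obtained from $G_b$ by replacing its two guards of level $\ell$ with

$$G^+_{b,\ell}-Y^+_{b\beta}\qquad\text{and}\qquad G^-_{b,\ell}-Y^-_{b\bar\beta}.$$

Every $y(u)$ satisfies $S_{b,\beta}$ with tolerance $O(\varepsilon)$. To check this, note that $(t+1)^{[\ell+1]}=t^{[\ell+1]}$, and distinguish three cases.

- If $u|t=b$, the first new function is $O(\varepsilon)$ when $u_{t+1}=\beta$, and the second is $O(\varepsilon)$ when $u_{t+1}=\bar\beta$.
- If $u|t\ne b$ and $\ell'\ne\ell$, the small guard is still present.
- If $u|t\ne b$ and $\ell'=\ell$, then (1) also applies to $b0$ and $b1$. The term subtracted from the small guard is therefore $O(\varepsilon)$ as well.

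In addition, $y(u)$ satisfies $G_{u'}$ with tolerance $O(\varepsilon)$ for every $u'\in U\setminus\{u\}$.

*III. Reading the bits.* Suppose that an arbitrary $y$ satisfies all step clauses with tolerance $\delta$. Call $b$ *active* if $|Y^\pm_{b|t'}(y)-1|\le t'\delta$ for both signs and every nonempty prefix $b|t'$. The empty string is active.

Let $b$ be active, of length $t<T$. Its guards lie within $t\delta\le1/4$ of $1$, so each of its two step clauses must be satisfied by one of the new functions. Thus, for each $\beta$, one of $Y^+_{b\beta}$ and $Y^-_{b\bar\beta}$ lies within $(t+1)\delta\le1/4$ of $1$.

The functions $Y^+_{b0}$ and $Y^+_{b1}$ differ by the factor $\varepsilon\le1/2$, so they cannot both lie in $[3/4,5/4]$. The same holds for $Y^-_{b0}$ and $Y^-_{b1}$. It follows that exactly one of $b0$ and $b1$ is active.

Hence exactly one $u\in U$ is active. Its guards are all at least $3/4$, so $y$ does not satisfy $G_u$ with tolerance $\delta$.

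*IV. From clauses to points.* Split the coordinates of $\mathbb R^n$ into $k$ blocks of size at least $q$. Let $e_{j,0},\dots,e_{j,q-1}$ be standard basis vectors in block $j$, and let $L_j$ be the span of the other blocks. A clause with $\varphi_j(y_j)=\varphi_{j,0}+\sum_{c\geq1}\varphi_{j,c}y_{j,c}$ is represented by the point

$$P(\varphi)=\sum_{j,c}\varphi_{j,c}\,e_{j,c}.$$

Let $M\ge1$ bound the norms of the points representing the step clauses and the clauses $G_u$, $u\in U$.

Independently of $\varepsilon$, fix the following sets for each $j$:

- a set $A_j\subset e_{j,0}^\perp$ of $k(n-1)+1$ points, any $n$ of them affinely independent;
- a set $A'_j\subset L_j$ of $k\dim L_j+1$ points, any $\dim L_j+1$ of them affinely independent.

The *anchors* are the points of all the sets $A_j$ and $MA'_j$. There are at most $2k^2n$ of them.

Consider a solution, written with unit normals, that passes within $\eta$ of every anchor. By pigeonhole, one of its hyperplanes is within $\eta$ of $n$ points of $A_j$. This hyperplane has $w=\pm e_{j,0}+O(\eta)$ and $\gamma=O(\eta)$. For small $\eta$, this identifies a different hyperplane for each $j$, and we number the hyperplanes accordingly.

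Likewise, some hyperplane is within $\eta$ of $\dim L_j+1$ points of $MA'_j$, so the projection of its normal onto $L_j$ has norm $O(\eta/M)$. It must be hyperplane $j$, because $e_{j',0}\in L_j$ for $j'\ne j$.

Set $y_{j,c}=w_j^\top e_{j,c}/w_j^\top e_{j,0}$, which depends continuously on the solution. If $\|P(\varphi)\|_2\le M$, then

$$w_j^\top P(\varphi)-\gamma_j=(w_j^\top e_{j,0})\,\varphi_j(y_j)+O(\eta).$$

We can therefore fix $\eta>0$, *independently of $\varepsilon$ and $M$*, such that $y$ satisfies $\varphi$ with tolerance $\delta$ whenever the solution passes within $\eta$ of $P(\varphi)$.

*V. The family.* Let $a(p)$ consist of the anchors, the $2(2^T-1)$ points representing step clauses, the points $r_u(p)P(G_u)$ for $u\in U$, and enough copies of the origin to reach $m$ points.

Given $p$, choose $u$ with $r_u(p)=0$. Take the hyperplanes through the origin with normals $e_{j,0}+\sum_{c\ge1}y(u)_{j,c}e_{j,c}$. They contain the sets $MA'_j$ and pass within $O(\varepsilon)$ of the sets $A_j$. By step II, they also pass within $O(\varepsilon)$ of all remaining points. Hence $\operatorname{OPT}(a(p))=O(\varepsilon^2)<\theta$ for small $\varepsilon$.

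Let $X$ be the set of solutions passing within $\eta$ of all anchors and all points representing step clauses. Let $O_u\subseteq X$ consist of those for which $u$ is active. These finitely many sets are closed and partition $X$, so they are open in $X$.

A solution of cost at most $\eta^2$ for $a(p)$ belongs to $X$. If $p_u=0$, it also passes within $\eta$ of $P(G_u)$, so it is not in $O_u$ by step III. Lemma 1 with $\omega=1$ gives the claim. ∎

### Proof of Theorem 2

Given a map with factor $C$, apply Proposition 2 with $\theta=\eta^2/C$. This proves the first claim.

For $4k^2n\le m\le2^{T^*}$, take $T=\lfloor\log_2((m-2k^2n)/3)\rfloor\in[T^*]$. Then $2^T\ge(m-2k^2n)/6\ge m/12$. The set of optimal solutions depends semialgebraically on $a\in\mathbb R^{mn}$, so (F1) gives an optimal map with $mn+1$ branches. ∎

### Proof of Corollary 1

For part 1, take the family and the constant $\eta$ of Proposition 1. The set of triples $(\nu,p,z)$ whose decoded solution has cost at least $\eta^2$ is compact, and $F_\nu$ is positive on it. Hence there is $\theta>0$ such that $F_\nu<\theta$ forces the cost below $\eta^2$. The formulation has value $0$ on the family, so Lemma 2 applies.

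For part 2, apply Proposition 2 and Lemma 2 with $T=T^*$ and $\theta=\rho\eta^2$. ∎

### Proof of Lemma 3

*I. Setting.* Let $\mathbb K$ be a field with a valuation ring $\mathcal O$. Write $\alpha\preceq\beta$ if $\alpha\in\mathcal O\beta$, and $\alpha\prec\beta$ if in addition $\beta\not\preceq\alpha$. The equivalence classes of the total preorder $\preceq$ are called *magnitudes*.

A set is *convex* if, together with $u$ and $u'$, it contains $u+\theta(u'-u)$ for all $\theta\in\mathcal O$. A *slab* is a set $\{v:f(v)\in\mathcal O\}$ with $f$ affine, possibly constant. Slabs are convex. In this proof, a *clause* is a union of $k$ slabs, a *system* $\Phi$ is a finite family of clauses, and $S(\Phi)$ is their intersection. We use two observations.

**(a)** In dimension $d$, if $|\Phi|\le h$, then $S(\Phi)$ is a union of at most $(kh+1)^d$ convex sets, which we call *cells*.

Indeed, $S(\Phi)$ is a union of intersections of slabs, and a nonempty intersection of slabs is the intersection of at most $d$ of them (cf. Chernikov & Mennen, 2021, Theorem 4.3). To see this, move a common point to the origin, so that the defining functions can be taken linear. Any $d+1$ of them satisfy a nontrivial linear relation. The one with the largest coefficient is an $\mathcal O$-combination of the others, so its slab is redundant.

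**(b)** If $y$ is affine and $y(u)\prec y(u')$, every convex set containing $u$ and $u'$ meets $\{y=0\}$. It does so at $u+\theta(u'-u)$, where $\theta=y(u)/(y(u)-y(u'))\prec1$.

Define $h_0=1$ and

$$M_d=(kh_{d-1}+1)^d,\qquad L_d=3M_d^2,\qquad h_d=\big(2kL_d^{k(d+1)}\big)^{kd+1}.$$

**Claim.** *For every system $\Phi$ in an affine space of dimension $d$ and every affine function $x$, there is $\Psi\subseteq\Phi$ with $|\Psi|\le h_d$ and $x(S(\Psi))=x(S(\Phi))$.*

We use induction on $d$, the case $d=0$ being clear. Let $\Pi=x(S(\Phi))$, and assume that deleting any clause enlarges this image. Each clause then has a *witness* $u$ that lies in all the other clauses and has $x(u)\notin\Pi$. A witness does not lie in its own clause. Let $W$ be the set of witnesses, so that $|W|=|\Phi|$.

*II. Every affine function $y$ takes at most $L_d$ magnitudes on $W$.* We may assume that $y$ is nonconstant. Put $F=\{y=0\}$. By induction, there is $\Phi'\subseteq\Phi$ with $|\Phi'|\le h_{d-1}$ and $x(S(\Phi')\cap F)\subseteq\Pi$. All but at most $h_{d-1}$ witnesses lie in $S(\Phi')$, which has at most $M_d$ cells.

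Suppose that a cell $Q$ contains witnesses with $y(u_1)\prec\dots\prec y(u_r)$, where $r\ge2$. By (b), the convex set $J=x(Q\cap F)\subseteq\Pi$ is nonempty. Fix $x_0\in J$, and put $\xi_i=x(u_i)-x_0\ne0$.

For $i<j$, (b) gives $\theta\prec1$ with $x_0+(1-\theta)\xi_i+\theta\xi_j\in J$. If $\xi_j\preceq\xi_i$, then $(1-\theta)\xi_i+\theta\xi_j$ has the same magnitude as $\xi_i$. Convexity would then give $x(u_i)\in J$, contradicting $x(u_i)\notin\Pi$. Hence $\xi_1\prec\dots\prec\xi_r$.

It follows that $x-x(u_1)$ takes distinct magnitudes at $u_1,\dots,u_r$. Its zero set is a hyperplane $F'$ that misses $S(\Phi)$. By induction, $F'$ already misses $S(\Phi'')$ for some $\Phi''\subseteq\Phi$ with $|\Phi''|\le h_{d-1}$. By (b), each cell of $\Phi''$ contains at most one of the $u_i$. Therefore $r\le M_d+h_{d-1}\le2M_d$.

In total, $y$ takes at most $h_{d-1}+2M_d^2\le L_d$ magnitudes on $W$.

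*III. Counting the witnesses.* Append a coordinate $1$ to all points, so that affine functions become linear forms on $\mathbb K^{d+1}$. Let $f_{u,1},\dots,f_{u,k}$ define the clause whose witness is $u$.

We maintain a set $X\subseteq W$ and, for each $j\in[k]$, a basis of $\mathbb K^{d+1}$ in which some vectors are marked. The invariant is that, for every $u\in X$ and every marked vector $e$ of basis $j$:

- $f_{u,j}(e)\in\mathcal O$;
- the coordinate of $u$ along $e$ lies in $\mathcal O$.

Initially, $X=W$ and nothing is marked. Since $f_{u,j}(u)\notin\mathcal O$, every $u\in X$ has a nonzero unmarked coordinate in every basis. Thus, at most $kd$ vectors are marked as long as $X\ne\emptyset$.

Put $\Lambda=2kL_d^{k(d+1)}$, and suppose that $|X|\ge\Lambda$. Group the elements of $X$ by the magnitudes of their $k(d+1)$ coordinates. By step II, some group $X'$ has at least $|X|/L_d^{k(d+1)}\ge2$ elements. Pick $v\in X'$.

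The point $v$ lies in the clause of every other $u\in X'$. So, for some $j$, at least $|X|/\Lambda$ elements $u\in X'$ satisfy $f_{u,j}(v)\in\mathcal O$. These elements form the new $X$.

In basis $j$, replace an unmarked vector $e$ having $v_e\ne0$ by $v$, and mark $v$. The new coordinate of $u\in X$ along $v$ is $u_e/v_e$, which lies in $\mathcal O$ because $u$ and $v$ belong to the same group. Its coordinate along a previously marked vector $e'$ becomes $u_{e'}-(u_e/v_e)v_{e'}\in\mathcal O$. The invariant is preserved.

If $|W|\ge\Lambda^{kd+1}=h_d$, we could mark $kd+1$ vectors and keep $X$ nonempty, which is impossible. This proves the Claim.

Let $\ell_d=\log_2(kh_d+1)$. The recursion gives $1\le\ell_0\le k$ and $\ell_d\le19k^2d^3\ell_{d-1}$. For $d\le D$, we obtain $d\ell_d\le D^2(19D^5)^D\le D^{11D}$. By the Claim and (a), **$x(S(\Phi))$ is a union of at most $B$ convex sets.**

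*IV. Return to the reals.* Fix $\mu$ and $d$, and suppose that the lemma fails for every integer $C\ge2$. Rescale each counterexample so that $\lambda=1$. Each then has numbers

$$x_0<s_1<x_1<\dots<s_B<x_B$$

with $g(s_t)\ge C$, and points $v^t$ with $v^t_1=x_t$ and $f(v^t)\le2$.

Pass to a nonprincipal ultrapower $\mathbb K$ of $\mathbb R$ indexed by $C$, and let $\mathcal O$ be its ring of bounded elements. Consider the $\mu$ clauses $\bigcup_j\{f_{ij}\in\mathcal O\}$. Their intersection is $S=\{v:f(v)\in\mathcal O\}$, and it contains $v^0,\dots,v^B$.

Two of the $x_t$ lie in one convex subset of the projection of $S$ onto the first coordinate. Some $s_t$ lies between them, and hence belongs to this projection too. But $f$ is infinitely large at every point with first coordinate $s_t$, a contradiction. ∎

### Proof of Lemma 4

For $0\le i\le B$, put $\alpha_i=\lambda+i$ and $\beta_i=C(\lambda+B)+B-i$. Let $b_i(y)$ be the number of components of $\{g(y,\cdot)<\beta_i\}$ that meet $\{g(y,\cdot)\le\alpha_i\}$. Then

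$$1\le b_0\le b_1\le\dots\le b_B\le B,$$

so $b_i=b_{i+1}$ for some $i<B$. Partition $Y$ according to the first such $i$ and the common value $r$. This gives at most $B^2$ pieces.

Fix a piece. Let $J_1(y)<\dots<J_r(y)$ be the intervals counted by $b_{i+1}(y)$. Since $b_i=b_{i+1}$, each contains a point where $g\le\alpha_i$, and any two are separated by a point where $g\ge\beta_i$. Define $\xi(y)$ as the barycenter of the density $(\alpha_{i+1}-g(y,\cdot))_+$ on $J_1(y)$. Then $\xi(y)\in J_1(y)$, so $g(y,\xi(y))<\beta_0$.

To prove continuity, let $y'\to y$ within the piece. The sets $\{g(y',\cdot)\le\beta_0\}$ eventually lie in a fixed compact interval. On that interval, $g(y',\cdot)\to g(y,\cdot)$ uniformly, so we may assume that the two functions differ by less than $1$.

Choose $x'_t\in J_t(y')$ with $g(y',x'_t)\le\alpha_i$. Then $g(y,x'_t)<\alpha_{i+1}$, so $x'_t$ lies in one of $J_1(y),\dots,J_r(y)$. Different points $x'_t$ lie in different intervals, because between them is a point with $g(y',\cdot)\ge\beta_i$, where $g(y,\cdot)>\beta_{i+1}$. Hence $x'_t\in J_t(y)$ for every $t$.

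If $r\ge2$, fix $s$ between $J_1(y)$ and $J_2(y)$ with $g(y,s)\ge\beta_i$. Then $g(y',s)>\beta_{i+1}$, so $s$ also separates $J_1(y')$ from $J_2(y')$. If $r=1$, put $s=+\infty$. In both cases, $\xi(y')$ is the barycenter of $(\alpha_{i+1}-g(y',\cdot))_+$ on $(-\infty,s)$, and it converges to $\xi(y)$. ∎

### Proof of Theorem 3

Theorem 1 handles the instances with $\operatorname{OPT}=0$, so assume $\operatorname{OPT}(a)>0$. For $h\in[n]^k$, fix $w_{jh_j}=1$ for all $j$. Let $v\in\mathbb R^D$ collect the other entries of the normals and the offsets $\gamma_j$, and define

$$f_h(a,v)=\frac1{\operatorname{OPT}(a)}\sum_{i=1}^m\min_{j\in[k]}(w_j^\top a_i-\gamma_j)^2+\frac{\|v\|_2^2}{R(a)^2}.$$

Since $\|w_j\|_2\ge1$, the solution encoded by $v$ has cost at most $f_h(a,v)\operatorname{OPT}(a)$.

Conversely, take an optimal solution whose hyperplanes meet the ball of radius $R(a)$. Scale each normal so that an entry of largest absolute value equals $1$. Then $\|w_j\|_2^2\le n$ and $\gamma_j^2\le nR(a)^2$, so $\min_vf_h(a,v)\le n+2kn\le3kn$ for some $h$. Partition the instances according to the first such $h$.

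The function $f_h(a,\cdot)$ has the form required by Lemma 3, with $\mu=m+D$, and it keeps this form when some coordinates are fixed. Its partial minima are continuous, because $f_h$ is continuous and at least $\|v\|_2^2/R(a)^2$.

Put $\lambda_0=3kn$ and $\lambda_t=C(\lambda_{t-1}+B)+B$. We choose $v_1,\dots,v_D$ in turn. At stage $t$, apply Lemma 4 with

$$Y=\{(a,v_1,\dots,v_{t-1}):\min_{v_t,\dots,v_D}f_h\le\lambda_{t-1}\},\qquad g=\min_{v_{t+1},\dots,v_D}f_h.$$

At the end, $f_h(a,v)\le\lambda_D$, and $\lambda_D$ depends only on $m,n,k$. Branch counts multiply under composition, so

$$\tau(m,n,k)\le n^kB^{2D}+n\binom{n+k}{k}^2\le2^{D^{13D}}.\qquad∎$$
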